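# Multiple Robustness to Ill Posedness Is a Minimum Cut

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mediated and time varying treatment effects identified by proxies depend on nested inverse problems, in primal and dual form. Debiasing lets well behaved problems compensate for ill posed ones, but it appears to be unknown which can compensate for which, and by how much. We answer this question for triangular systems of instrumental variable equations. The bias of the debiased estimator is a flow through the graph of the system. Over function spaces with a given critical radius, the minimax rate for the causal parameter is $n^{-1/2}$ plus the capacity of a minimum cut, up to constants. When the operators share their singular functions, we find a second exact rate: with equal source exponents, ill posedness then compounds over only half of the equations. Finally, estimating the equations one at a time can destroy root-$n$ consistency, even in finite dimensional spaces.

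## 1 Introduction and related work

Proxy variables identify mediated, time varying, and path specific effects through a sequence of bridge functions (Dukes et al., 2023; Ying et al., 2023; Bai et al., 2026). Each bridge solves an inverse problem whose right hand side contains the previous bridge. Meza and Singh (2025) call this structure nested nonparametric instrumental variable regression (nested NPIV). The influence function of the causal parameter also contains a dual sequence, solved in the opposite order. Thus $K$ equations bring $2K$ inverse problems.

Meza and Singh observe that inference can survive some badly behaved problems if others are mild. They name this property multiple robustness to ill posedness and give sufficient conditions for it. We ask for its exact extent: which of the $2K$ problems can compensate for which, and at what exchange rate?

**Contributions.** Our main contribution is the minimax rate for the causal parameter. Let $\delta$ be the critical radius of the function spaces, and let $w_k,v_k\in[0,1)$ measure the well posedness of the $k$th primal and dual problems. For a chain of $K$ equations, the rate is
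$$
n^{-1/2}+\delta^{\mathsf{cut}},\qquad \mathsf{cut}=\max_{0\le m\le K}\,(w_1\cdots w_m+v_{m+1}\cdots v_K).
$$
This is a special case of a max-flow min-cut formula for triangular systems. The lower bound applies to every estimator, even one that knows the operators.

Second, we show that diagonal models, the usual source of lower bounds for inverse problems, are not least favorable here. We derive the exact rate for chains with common singular functions. When every $w_k$ and $v_k$ equals $w$, the exponent improves from $1+w^K$ to one plus a term of order $w^{K/2}$.

Third, we show that it matters to fit the equations jointly. Debiasing with sequentially estimated bridges can be polynomially slower than $n^{-1/2}$ in a model where our estimator attains $n^{-1/2}$.

**Related work.** The closest work is Meza and Singh (2025). For two equations, they derive compounding mean square rates and sufficient conditions for inference, without lower bounds. We use their framework but not their relative well posedness, completeness, or alignment conditions. Section 5 compares the conclusions.

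For one equation, Chernozhukov et al. (2023) and Bennett et al. (2023) establish double robustness to ill posedness. Tan and Syrgkanis (2026) study data driven tuning, and Graham and Rotnitzky (2026) study local regularity. Our estimator combines the adversarial criterion of Dikkala et al. (2020) with the idea, from Bennett et al. (2023), of regularizing within a set of near solutions. Our interest is in $K\ge2$.

The $K+1$ cuts of a chain mirror known patterns of robustness to misspecification, such as the quadruple robustness of Bai et al. (2026). We quantify those patterns and prove that nothing better is available. Lower bounds for functionals of generic regression nuisances appear in Balakrishnan et al. (2023) and Jin and Syrgkanis (2025). Brandt and Horn (2026) derive rates for solutions of composite inverse problems under simultaneous diagonalizability.

Our lower bound uses three classical tools: a sparse mixture of alternatives (e.g. Cai and Guo, 2017), bottleneck duality (Edmonds and Fulkerson, 1970), and a matrix completion in the spirit of Parrott (1978).

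**Structure.** Section 2 defines the model and Section 3 the estimator. Section 4 states the minimax rates, and Section 5 draws consequences for inference. The appendices contain the proofs.

## 2 Triangular systems in causal inference

Fix $K$ and a set of arrows $j\to k$ with $1\le j<k\le K$. An observation contains regressors $B_k$, instruments $C_k$, and scalars $Y_k,V_k,D_{kk},D_{jk}\in[-1,1]$. For $h=(h_k)$ and $q=(q_k)$, define the residuals
$$
\rho_k(h)=D_{kk}h_k(B_k)-\sum_{j:\,j\to k}D_{jk}h_j(B_j)-Y_k,\qquad
\rho'_k(q)=D_{kk}q_k(C_k)-\sum_{l:\,k\to l}D_{kl}q_l(C_l)-V_k .
$$
The primal solution $h_0$, dual solution $q_0$, and parameter $\theta_0$ satisfy
$$
\mathbb E\{\rho_k(h_0)|C_k\}=0,\qquad \mathbb E\{\rho_k'(q_0)|B_k\}=0,\qquad \theta_0=\sum_k\mathbb E\{V_kh_{0k}(B_k)\}.
$$
The system is a *chain* if its arrows are $1\to2\to\cdots\to K$.

**Example 1** (Nested NPIV). A *pure chain* has all $D_{kk}=D_{jk}=1$, with $Y_k=0$ for $k>1$ and $V_k=0$ for $k<K$. When $K=2$, $h_{01}$ is an NPIV and $h_{02}$ is the nested NPIV of Meza and Singh.

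**Example 2** (Proxy mediation). Consider covariates $X$, binary treatment $D$, mediator $M$, and proxies $(Z,W)$. Take $B_1=(X,M,W)$, $C_1=(X,M,Z)$, $B_2=(X,W)$, and $C_2=(X,Z)$. Set $D_{11}=D$, $D_{12}=D_{22}=1-D$, $Y_1=DY$, $V_2=1$, and $Y_2=V_1=0$. Then $\theta_0$ is the mediation functional of Dukes et al. (2023). The path specific functional of Bai et al. (2026) is a similar chain with $K=3$.

Define the contractions $T_kf=\mathbb E\{D_{kk}f(B_k)|C_k\}$ and $R_{jk}f=\mathbb E\{D_{jk}f(B_j)|C_k\}$ between $\mathbb L_2$ spaces. Let $(\mathcal Tx)_k=T_kx_k-\sum_{j\to k}R_{jk}x_j$. Then
$$
\mathbb E\{\rho_k(h)|C_k\}=\{\mathcal T(h-h_0)\}_k,\qquad \mathbb E\{\rho'_k(q)|B_k\}=\{\mathcal T^*(q-q_0)\}_k .
$$
Moreover $\theta_0=\langle q_0,\mathcal Th_0\rangle$, so $\theta_0$ does not depend on which solutions are chosen.

## 3 A joint estimator over general spaces

We observe an even number $n$ of independent and identically distributed observations, split into halves. Let $\mathbb E_{\rm tr}$ average over the training half. The analyst chooses spaces $\mathcal H=\prod_k\mathcal H_k$ and $\mathcal Q=\prod_k\mathcal Q_k$, and adversary spaces $\mathcal F_k$ and $\mathcal F_k'$ of functions of $C_k$ and $B_k$, respectively. We take all suprema and selections to be measurable.

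**Algorithm 1** (Successive refinement). Given tolerances $\lambda_0,\dots,\lambda_K\in(0,\infty]$, let
$$
\mathcal V_0=\Big\{h\in\mathcal H:\ \max_k\sup_{f\in\mathcal F_k}\mathbb E_{\rm tr}\{2\rho_k(h)f-f^2\}\le\lambda_0\Big\},
$$
$$
\mathcal V_k=\Big\{h\in\mathcal V_{k-1}:\ \mathbb E_{\rm tr}(h_k^2)\le\inf_{\tilde h\in\mathcal V_{k-1}}\mathbb E_{\rm tr}(\tilde h_k^2)+\lambda_k\Big\},\qquad k=1,\dots,K.
$$
Return any $\hat h\in\mathcal V_K$, or any element of $\mathcal H$ if $\mathcal V_0$ is empty. Obtain $\hat q$ in the same way from $(\rho',\mathcal Q,\mathcal F')$, refining in the order $K,\dots,1$ with tolerances $\lambda'_{K+1},\dots,\lambda'_1$.

The algorithm regularizes the coordinates in order but does not commit to an early coordinate. Its output therefore nearly solves all equations at once.

**Algorithm 2** (Debiased parameter). Let
$$
\psi(h,q)=\sum_k\{V_kh_k(B_k)-q_k(C_k)\rho_k(h)\}.
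$$
Evaluate $\psi(\hat h,\hat q)$ on the held out half, then exchange the halves. Let $\hat\theta$ and $\hat\sigma^2$ be the mean and variance of the $n$ values.

## 4 Main result: Minimax rates for the causal parameter

Throughout, $(\log n/n)^{1/2}\le\delta\le1$. Constants, including those hidden in $\lesssim$, depend only on $K$ and the source exponents.

### 4.1 Rates with arbitrary operators

**Standard assumptions.** We require that the spaces are correctly specified and of limited complexity, and that the solutions are smooth.

**Assumption 1** (Realizability and closedness). Elements of $\mathcal H_k,\mathcal Q_k$ are bounded by $1$, and those of $\mathcal F_k,\mathcal F'_k$ by $K+1$. We have $h_0\in\mathcal H$ and $q_0\in\mathcal Q$. For all $h\in\mathcal H$ and $q\in\mathcal Q$, $\mathbb E\{\rho_k(h)|C_k\}\in\mathcal F_k$ and $\mathbb E\{\rho_k'(q)|B_k\}\in\mathcal F_k'$.

Let $\Phi$ collect the functions $\rho_k(h)f$, $f^2$, and $h_k^2-\tilde h_k^2$, over all $k$, $h,\tilde h\in\mathcal H$, and $f\in\mathcal F_k$, together with their dual analogues. Let $\Phi_\delta=\{c\varphi:\varphi\in\Phi,\ c\in[0,1],\ \|c\varphi\|\le\delta\}$.

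**Assumption 2** (Critical radius). For observations $O_i$ and independent random signs $\varepsilon_i$,
$$
\mathbb E\sup_{\varphi\in\Phi_\delta}\Big|\frac2n\sum_{i\le n/2}\varepsilon_i\varphi(O_i)\Big|\le\delta^2 .
$$

**Assumption 3** (Source). For exponents $\beta_k,\gamma_k\in[0,\infty)$,
$$
h_{0k}=(T_k^*T_k)^{\beta_k/2}u_k,\qquad q_{0k}=(T_kT_k^*)^{\gamma_k/2}u_k',\qquad \|u_k\|,\|u_k'\|\le1 .
$$
Any condition whose exponent exceeds one is *uniform*, meaning that every element of the corresponding space $\mathcal H_k$ or $\mathcal Q_k$ has such a representation.

An exponent of zero imposes nothing. Exponents up to one restrict only the truth, and cover the range over which the rates of Meza and Singh improve. Uniformity says that the space is a smoothness class for the operator, as with the link conditions of Chen and Reiss (2011). We measure well posedness by
$$
w_k=\frac{\beta_k}{1+\beta_k},\qquad v_k=\frac{\gamma_k}{1+\gamma_k}.
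$$

**The network.** Add vertices $0$ and $K+1$. The *edges* are the arrows together with $(0,k)$ and $(k,K+1)$ for $1\le k\le K$. Set $\bar w_0=\bar v_{K+1}=1$ and
$$
\bar w_k=w_k\min_{\text{edges }(j,k)}\bar w_j,\qquad \bar v_k=v_k\min_{\text{edges }(k,l)}\bar v_l,\qquad a_k=\delta^{\bar w_k},\qquad b_k=\delta^{\bar v_k}.
$$
Here $a_k$ and $b_k$ are the compounded root mean square rates for $h_{0k}$ and $q_{0k}$. Give edge $(j,k)$ the capacity $a_jb_k$.

A *cut* is a vertex set $S$ containing $0$ but not $K+1$. It *severs* the edges with exactly one endpoint in $S$, whatever their direction. Define
$$
\mathsf{cut}=\max_{S}\ \min_{(j,k)\text{ severed by }S}(\bar w_j+\bar v_k).
$$
Up to a constant, $\delta^{\mathsf{cut}}$ is the capacity of a minimum cut.

**Theorem 1** (Upper bound). There are constants $L_k,L_k'$ with the following property. Set $\lambda_k=L_ka_k^2$ and $\lambda'_k=L_k'b_k^2$, except that a tolerance is infinite when its source exponent exceeds one. Under Assumptions 1–3, Algorithms 1 and 2 satisfy
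$$
\mathbb E|\hat\theta-\theta_0|\lesssim n^{-1/2}+\delta^{\mathsf{cut}}.
$$

**Theorem 2** (Lower bound). Fix any arrows and source exponents. For all large $n$ and every $\delta$, there are function spaces and a finite family of laws satisfying Assumptions 1–3 such that every estimator $\tilde\theta$ has
$$
\max_P\mathbb E_P|\tilde\theta-\theta_0(P)|\gtrsim n^{-1/2}+\delta^{\mathsf{cut}}.
$$
All source conditions are uniform, and all laws in the family have the same operators. For chains, the term $\delta^{\mathsf{cut}}$ is attained by pure chains.

Together, the theorems determine the best guarantee that a critical radius and source conditions can deliver. For chains the formula simplifies.

**Corollary 1** (Exactly $K+1$ routes to robustness). For a chain,
$$
\mathsf{cut}=\max_{0\le m\le K}(w_1\cdots w_m+v_{m+1}\cdots v_K),
$$
where empty products equal one. If only the source conditions for $h_{01},\dots,h_{0m}$ and $q_{0,m+1},\dots,q_{0K}$ are true, Theorem 1 holds with the $m$th term in place of $\mathsf{cut}$. The algorithm need not know $m$.

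For nested NPIV,
$$
\mathsf{cut}=\max(1+w_1w_2,\ \ w_1+v_2,\ \ 1+v_1v_2).
$$
One may rely on both primal problems, on both dual problems, or on the problem solved first in each direction. The remaining pairing, $(w_2,v_1)$, is of no use by itself. The middle route helps only if $\beta_1\gamma_2>1$, which reflects a general fact.

**Corollary 2** (Multiple robustness collapses to double robustness). If the arrows connect $\{1,\dots,K\}$, ignoring direction, and all source exponents are at most one, then $\mathsf{cut}=1+\max(\min_k\bar w_k,\ \min_k\bar v_k)$.

**Example 3** (A system harder than all of its chains). Take arrows $1\to3$, $2\to3$, and $2\to4$. Let $\gamma_1=\beta_4=0$, and let the other exponents equal one. Each of the three chains, taken alone, has exponent $5/4$. The system has exponent $1$, because bias flows along $0,1,3,2,4,5$, crossing the arrow $2\to3$ backwards.

### 4.2 Rates with common singular functions

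**Additional assumption: Diagonal operators.** In the proof of Theorem 2, the primal and dual errors hide at different singular values of $T_k$, and the operators $R_{jk}$ rotate one into the other. We now ask what happens when such rotation is impossible.

**Assumption 4** (Common singular functions). The system is a chain. The spaces $\mathbb L_2(B_k)$ and $\mathbb L_2(C_k)$ have orthonormal bases, with a common countable index set, in which every $T_k$ and $R_{k-1,k}$ is diagonal.

The bases need not be known. By Mehler's formula, the assumption holds for pure chains of jointly Gaussian scalars, the design with which Meza and Singh illustrate relative well posedness. It does not restrict the relative strength of the instruments.

Let $\Gamma$ be the maximum of $\tau_1+\dots+\tau_K$ over $\tau\in[0,\infty)^K$ subject to
$$
\tau_1+\dots+\tau_k+\beta_k\tau_k\le1,\qquad \tau_k+\dots+\tau_K+\gamma_k\tau_k\le1,\qquad k=1,\dots,K. \tag{1}
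$$
For $K\geq2$, define
$$
\mathsf{diag}=\min\Big\{2-\Gamma,\ \ 1+\min_{1\le m<K}\max(\bar w_m,\bar v_{m+1})\Big\}.
$$

**Theorem 3** (Minimax rate for diagonal chains). Let $K\ge2$. Under Assumptions 1–4 with all source conditions uniform, the estimator of Theorem 1 satisfies
$$
\mathbb E|\hat\theta-\theta_0|\lesssim n^{-1/2}+\delta^{\mathsf{diag}}.
$$
Conversely, for all large $n$ and every $\delta$, there are spaces and a finite family of laws satisfying these assumptions on which every estimator has maximal risk $\gtrsim n^{-1/2}+\delta^{\mathsf{diag}}$.

**Corollary 3** (Compounding over half of the chain). Consider a chain with $K\geq2$ and $w_k=v_k=w\in(0,1)$ for all $k$. Then
$$
\mathsf{diag}=1+\frac1{w^{-\lfloor K/2\rfloor}+w^{-\lceil K/2\rceil}-1}\ >\ 1+w^K=\mathsf{cut}.
$$

Theorem 2 also has uniform source conditions, so the gap is due to Assumption 4 alone. A single estimator attains both rates.

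## 5 Semiparametric inference

**Sharp complexity thresholds.** Let $\delta=n^{-\alpha}$ with $\alpha<1/2$. By Theorems 1 and 2, the rate $n^{-1/2}$ can be guaranteed if and only if $\alpha\ge1/(2\,\mathsf{cut})$. Above the threshold, the usual intervals are valid.

**Corollary 4** (Confidence intervals). In Theorem 1, suppose that all source exponents are positive, $n^{1/2}\delta^{\mathsf{cut}}\to0$, and $\operatorname{var}\{\psi(h_0,q_0)\}$ is bounded away from zero. Then $n^{1/2}(\hat\theta-\theta_0)/\hat\sigma\to_d\mathcal N(0,1)$ along any such sequence of laws. Under the conditions of Theorem 3, $\mathsf{diag}$ may replace $\mathsf{cut}$.

For chains with every source exponent equal to one, the thresholds for $\alpha$ are as follows.

| | $K=2$ | $K=3$ | $K=4$ |
|---|---|---|---|
| Arbitrary operators (Theorems 1 and 2) | $2/5$ | $4/9$ | $8/17$ |
| Common singular functions (Theorem 3) | $3/8$ | $5/12$ | $7/16$ |

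Under relative well posedness and accompanying conditions, Meza and Singh (2025, Proposition 4) obtain $\alpha>1/3$ for $K=2$. The table shows that no estimator reaches this threshold under Assumptions 1–3 alone.

**Sequential estimation is not enough.** For $K=2$, call a training rule with values in $\mathcal H\times\mathcal Q$ *sequential* if:

- $\hat h_1$ uses only the data on $(Y_1,B_1,C_1)$;
- $\hat q_2$ uses only the data on $(V_2,B_2,C_2)$;
- $\|T_1(\hat h_1-h_{01})\|$ and $\|T_2^*(\hat q_2-q_{02})\|$ are $O_p(\delta)$, uniformly over the laws considered.

The later estimates $\hat h_2$ and $\hat q_1$ are arbitrary.

**Theorem 4** (Failure of sequential debiasing). Let all four source exponents lie in $(0,1]$ with $\beta_1\gamma_2<1$, so that $w_1+v_2<1$. Let $\delta=(\log n/n)^{1/2}$. For large $n$, there are finite dimensional convex spaces and a finite family of pure chains satisfying Assumptions 1–3 with the following properties.

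1. With Algorithm 1, $\max_P\mathbb E_P|\hat\theta-\theta_0|\lesssim n^{-1/2}$.
2. With any sequential rule in Algorithm 2, $\max_P P\{|\hat\theta-\theta_0|\ge c\,n^{-(w_1+v_2)/2}\}\ge1/8$ for a constant $c>0$ and all large $n$.

The obstruction is the flow $\langle\hat q_2-q_{02},R_{12}(\hat h_1-h_{01})\rangle$ on the middle edge. The third product condition in Theorem 3 of Meza and Singh controls this term if its projections are taken with $R_{12}$. Their Proposition H.2, which concerns sequential estimators, verifies the condition with each equation's own operator instead. Theorem 4 shows that this step cannot hold uniformly over laws.

That proposition suggests the threshold $2/5$ when all exponents equal one. Theorems 1 and 2 show that this threshold is correct for a joint estimator and cannot be improved. They also show that only one of $w_1w_2$ and $v_1v_2$ needs to be large, where the proposition asks for both.

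## 6 Discussion

A causal parameter is protected from ill posedness to the extent that its well behaved inverse problems form a cut of the system. Common singular functions give further protection, and sequential estimation can forfeit it.

Our lower bounds take the worst case over function spaces with a given critical radius. A particular space, or a particular latent variable model, may permit faster rates. Algorithm 1 is tuned with posited source exponents, and we have not studied its computation.

## A Proof of Theorem 1

Write $a_k^-=\max_{\text{edges }(j,k)}a_j$ and $b_k^+=\max_{\text{edges }(k,l)}b_l$. Then $a_k=(a_k^-)^{w_k}\ge\delta$ and $b_k=(b_k^+)^{v_k}\ge\delta$.

**Lemma A.1** (High probability event). With probability at least $1-1/n$, $|(\mathbb E_{\rm tr}-\mathbb E)\varphi|\lesssim\delta\|\varphi\|+\delta^2$ for all $\varphi\in\Phi$.

*Proof.* Let $\Xi$ be the supremum of the left side over $\Phi_\delta$. Symmetrization gives $\mathbb E\Xi\le2\delta^2$. For a class bounded by $b$ with second moments at most $\delta^2$, Talagrand's inequality (Bousquet, 2002) gives
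$$
\Xi\le C\{\mathbb E\Xi+\delta(t/n)^{1/2}+bt/n\}
$$
with probability at least $1-e^{-t}$, where $C$ is universal. Taking $t=\log n\le n\delta^2$ gives $\Xi\lesssim\delta^2$. If $\|\varphi\|>\delta$, apply this bound to $\delta\varphi/\|\varphi\|$. ∎

**Lemma A.2** (Projected and mean square rates at once). On the event of Lemma A.1,
$$
\|\mathcal T(\hat h-h_0)\|+\|\mathcal T^*(\hat q-q_0)\|\lesssim\delta,\qquad\|\hat h_k-h_{0k}\|\lesssim a_k,\qquad\|\hat q_k-q_{0k}\|\lesssim b_k .
$$
The first bound uses no source condition. The second uses only the primal conditions $1,\dots,k$, and the third only the dual conditions $k,\dots,K$.

*Proof.* By symmetry, we treat $\hat h$.

1. By Lemma A.1, boundedness, and the AM-GM inequality,
$$
|(\mathbb E_{\rm tr}-\mathbb E)\{2\rho_k(h)f-f^2\}|\le\tfrac12\|f\|^2+c_0\delta^2 .
$$
Hence the criterion at $h_0$ is at most $c_0\delta^2$, and $h_0\in\mathcal V_0$ for $L_0=c_0$. For $h\in\mathcal V_0$, take $f=\{\mathcal T(h-h_0)\}_k\in\mathcal F_k$. This gives $\frac12\|f\|^2\le2c_0\delta^2$, which is the projected rate.

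2. Suppose inductively that $h_0\in\mathcal V_{k-1}$, and that $\|h_j-h_{0j}\|\lesssim a_j$ for all $h\in\mathcal V_{k-1}$ and $j<k$. For such $h$, put $x=h_k-h_{0k}$. Since the $R_{jk}$ are contractions, step 1 gives $\|T_kx\|\lesssim a_k^-$.

3. If $\beta_k>1$, then $\mathcal V_k=\mathcal V_{k-1}$ and $x=(T_k^*T_k)^{\beta_k/2}u$ with $\|u\|\le2$. Hölder's inequality for the spectral measure gives $\|x\|\le\|T_kx\|^{w_k}\|u\|^{1-w_k}\lesssim a_k$.

4. If $\beta_k\le1$, the Hölder and Young inequalities give
$$
|\langle h_{0k},x\rangle|\le\|(T_k^*T_k)^{\beta_k/2}x\|\le\|T_kx\|^{\beta_k}\|x\|^{1-\beta_k}\le\tfrac18\|x\|^2+Ca_k^2 .
$$
Now $\mathbb E(h_k^2-h_{0k}^2)=\|x\|^2+2\langle h_{0k},x\rangle$. By Lemma A.1, the empirical version differs by at most $\frac14\|x\|^2+C\delta^2$. Hence
$$
\mathbb E_{\rm tr}(h_k^2-h_{0k}^2)\ge\tfrac12\|x\|^2-c_ka_k^2\quad\text{on }\mathcal V_{k-1},
$$
where $c_k$ does not depend on $L_k$. Taking $L_k=c_k$ yields $h_0\in\mathcal V_k$. On $\mathcal V_k$ the left side is at most $L_ka_k^2$, so $\|x\|\lesssim a_k$. ∎

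**Lemma A.3** (The bias is a flow). Fix $(h,q)$ and let $x=h-h_0$, $z=q-q_0$. Define
$$
J_{0k}=\langle z_k,(\mathcal Tx)_k\rangle,\qquad J_{jk}=\langle z_k,R_{jk}x_j\rangle\ \text{ for }j\to k,\qquad J_{k,K+1}=\langle(\mathcal T^*z)_k,x_k\rangle .
$$
Then $\mathbb E\psi(h,q)-\theta_0=-\langle z,\mathcal Tx\rangle$. For every cut,
$$
|\langle z,\mathcal Tx\rangle|\le\sum_{(j,k)\text{ severed}}|J_{jk}|.
$$

*Proof.* Since $\mathbb E(V_k|B_k)=(\mathcal T^*q_0)_k$, we have $\mathbb E\psi(h,q)-\theta_0=\langle q_0,\mathcal Tx\rangle-\langle q,\mathcal Tx\rangle$. This is the mixed bias identity (Rotnitzky et al., 2021).

At each vertex $1\le k\le K$, the sum of $J$ over incoming edges and the sum over outgoing edges both equal $\langle z_k,T_kx_k\rangle$. The outflow from $0$ is $\langle z,\mathcal Tx\rangle$. Summing outflow minus inflow over the vertices of the cut writes $\langle z,\mathcal Tx\rangle$ as a signed sum over the severed edges. ∎

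*Proof of Theorem 1.* On the event of Lemma A.1, Lemma A.2 and the Cauchy-Schwarz inequality give $|J_{jk}|\lesssim a_jb_k$ on every edge. By Lemma A.3, the bias given the training half is $\lesssim\delta^{\mathsf{cut}}$. Since $\psi$ is bounded, the complementary event contributes $O(1/n)$ and the held out average contributes $O(n^{-1/2})$. ∎

## B Proof of Theorem 2

A *matrix system* of dimension $d\in\{1,2\}$ consists of vectors $x_k,z_k\in\mathbb R^d$, diagonal matrices $M_{kk}$ with diagonal entries in $(0,1]$, and a matrix $M_{jk}$ of operator norm at most $7$ for each arrow. Put
$$
r_k=M_{kk}x_k-\sum_{j\to k}M_{jk}x_j,\qquad r_k'=M_{kk}z_k-\sum_{k\to l}M_{kl}^\top z_l .
$$
The system is *admissible* if, in Euclidean norm,
$$
|M_{kk}^{-\beta_k}x_k|\le2,\qquad|M_{kk}^{-\gamma_k}z_k|\le2,\qquad|r_k|,|r_k'|\le3\delta .
$$
Its *value* is $\Theta=\sum_kz_k^\top r_k$.

**Lemma B.1** (From matrices to laws). For large $n$, an admissible system yields spaces and a finite family of laws on which every estimator has maximal risk $\gtrsim|\Theta|$. The laws share their operators and satisfy Assumptions 1–3 with uniform source conditions. For a chain with $d=1$, they also satisfy Assumption 4.

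*Proof.*

1. *Operators.* Set all $D_{kk}=D_{jk}=1$ and $\kappa=1/(14K^2)$. A block consists of vectors $B_k^i,C_k^i\in\{-1,1\}^d$, $k\le K$. Its density relative to the uniform law is
$$
1+\kappa\sum_{j=k\text{ or }j\to k}(C^i_k)^\top M_{jk}B^i_j\ \ge0 .
$$
Let $B_k$ and $C_k$ concatenate $p$ independent blocks, $i=1,\dots,p$.

   Integrating out a vector deletes the terms that contain it. Thus each vector is uniform, and each pair in the sum has density $1+\kappa(C_k^i)^\top M_{jk}B_j^i$. On linear functions of block $i$, the operators $T_k$ and $R_{jk}$ therefore act as $\kappa M_{kk}$ and $\kappa M_{jk}$, and their adjoints act as the transposes. If $d=1$, the products $\prod_{i\in I}B_k^i$ and $\prod_{i\in I}C_k^i$, for $I\subseteq\{1,\dots,p\}$, are bases that diagonalize every operator.

2. *Laws.* Under $P_0$, the $Y_k$ and $V_k$ are random signs, independent of each other and of the blocks. For a small constant $\epsilon\le1/3$, let
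$$
\Lambda_i=\frac{dP_i}{dP_0}=1+\epsilon\kappa\sum_k\{Y_k\,r_k^\top C_k^i+V_k\,(r_k')^\top B_k^i\}.
$$
This is positive whenever $|r_k|,|r_k'|\le3$, and it leaves the law of the blocks unchanged. By step 1, the solutions under $P_i$ are $h_k^i=\epsilon x_k^\top B_k^i$ and $q_k^i=\epsilon z_k^\top C_k^i$, and $\theta_0(P_i)=\epsilon^2\kappa\Theta$. Under $P_0$, the solutions and the parameter are zero. If $r_k=0$ we may replace $Y_k$ by zero, and likewise for $r_k'$ and $V_k$.

   These solutions are bounded by one. The source element of $h_k^i$ has norm $\epsilon|(\kappa M_{kk})^{-\beta_k}x_k|\le2\epsilon\kappa^{-\beta_k}$, which is at most one for small $\epsilon$. The same argument applies to $q_k^i$.

3. *Spaces.* Let $\mathcal H_k=\{0,h_k^1,\dots,h_k^p\}$ and $\mathcal Q_k=\{0,q_k^1,\dots,q_k^p\}$. Let $\mathcal F_k$ and $\mathcal F_k'$ consist of the functions required by Assumption 1 under $P_0,\dots,P_p$. Then $|\Phi|\le6K(p+1)^{2K+1}$.

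   The supremum in Assumption 2 is a maximum over $|\Phi|$ bounded functions of norm at most $\delta$. By Bernstein's maximal inequality, its mean is
$$
\lesssim\delta\{\log(2|\Phi|)/n\}^{1/2}+\log(2|\Phi|)/n.
$$
Take $p=\lceil e^{cn\delta^2}\rceil$ for a small constant $c$. Since $n\delta^2\ge\log n$, Assumption 2 holds for large $n$.

4. *Testing.* For $i\ne i'$, $\mathbb E_0(\Lambda_i\Lambda_{i'})=1$. Also $\mathbb E_0(\Lambda_i^2)\le1+18K\epsilon^2\kappa^2\delta^2\le1+\epsilon^2\delta^2$. Taking $\epsilon^2\le c$,
$$
\chi^2\Big(\frac1p\sum_{i=1}^pP_i^n,\ P_0^n\Big)\le\frac{e^{\epsilon^2n\delta^2}}p\le1 .
$$
The total variation distance is thus at most $1/2$. The risks of any estimator under $P_0^n$ and under the mixture then sum to at least $\epsilon^2\kappa|\Theta|/2$. ∎

**Lemma B.2** (Realizing a maximal flow). There is an admissible system with $d=2$ and value $\delta^{\mathsf{cut}}$. For a chain, it has $r_k=0$ for $k>1$ and $r'_k=0$ for $k<K$.

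*Proof.*

1. *A path.* Consider the vertices reachable from $0$ along edges with $\bar w_j+\bar v_k\le\mathsf{cut}$, traversed in either direction. They include $K+1$, since otherwise they would form a cut with a larger exponent. Choose a simple path of such edges from $0$ to $K+1$. Put $J_{jk}=\pm\delta^{\mathsf{cut}}$ on its edges, according to the direction of traversal, and $J_{jk}=0$ elsewhere.

   Then $|J_{jk}|\le a_jb_k$, and at each $1\le k\le K$ the inflow and outflow have a common value $J_k$. If $J_k\ne0$, the path uses one incoming and one outgoing edge of $k$. Hence
$$
|J_k|\le\min(a_k^-b_k,\ a_kb_k^+). \tag{2}
$$

2. *Vertices.* Let $s_k=a_k^-/a_k$ and $t_k=b_k^+/b_k$. Both lie in $(0,1]$, with $s_k^{\beta_k}=a_k$ and $t_k^{\gamma_k}=b_k$. Set $M_{kk}=\operatorname{diag}(s_k,t_k)$ and
$$
\begin{aligned}
x_k&=(a_k,\ J_k/b_k^+),& z_k&=(0,\ b_k)&&\text{if }s_k\le t_k,\\
x_k&=(a_k,\ 0),& z_k&=(J_k/a_k^-,\ b_k)&&\text{if }s_k>t_k .
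\end{aligned}
$$
In the first case, (2) gives $|J_k|/b_k^+\le a_k\le t_k^{\beta_k}$ and $t_k|J_k|/b_k^+=|J_k|/b_k\le a_k^-$. The second case is symmetric. In both cases the two source bounds of admissibility hold, and
$$
z_k^\top M_{kk}x_k=J_k,\quad|x_k|\ge a_k,\quad|z_k|\ge b_k,\quad|M_{kk}x_k|\le2a_k^-,\quad|M_{kk}z_k|\le2b_k^+ .
$$

3. *Splitting among edges.* Fix $1\le k\le K$. For each edge $(j,k)$, start from $y_{jk}=J_{jk}z_k/|z_k|^2$. For one such edge with $a_j=a_k^-$, add the component of $M_{kk}x_k$ orthogonal to $z_k$. Then
$$
\sum_jy_{jk}=M_{kk}x_k,\qquad z_k^\top y_{jk}=J_{jk},\qquad|y_{jk}|\le3a_j .
$$
Symmetrically, for $1\le j\le K$, we obtain vectors $y'_{jk}$ on the outgoing edges with
$$
\sum_ky'_{jk}=M_{jj}z_j,\qquad x_j^\top y'_{jk}=J_{jk},\qquad|y'_{jk}|\le3b_k .
$$

4. *Completion.* For each arrow, define
$$
M_{jk}=\frac{y_{jk}x_j^\top}{|x_j|^2}+\frac{z_k(y'_{jk})^\top}{|z_k|^2}-\frac{J_{jk}\,z_kx_j^\top}{|x_j|^2|z_k|^2}.
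$$
Its norm is at most $3+3+1$, and it satisfies $M_{jk}x_j=y_{jk}$ and $M_{jk}^\top z_k=y'_{jk}$. Hence $r_k=y_{0k}$ and $r_k'=y'_{k,K+1}$, both of norm at most $3\delta$. The value is $\sum_kJ_{0k}=\delta^{\mathsf{cut}}$.

For a chain, the formula in Corollary 1 allows the path $0,1,\dots,K+1$. In step 3, add the orthogonal components on the edges of this path. The vectors on all other edges then vanish. ∎

*Proof of Theorem 2.* Lemmas B.1 and B.2 give the term $\delta^{\mathsf{cut}}$.

For the term $n^{-1/2}$, let all $B_k,C_k$ be constant, with $D_{kk}=V_1=1$. Let $Y_1$ be a random sign with mean $0$ or $n^{-1/2}/2$, and set all other variables to zero. Then $\theta_0=\mathbb EY_1$. The two $n$-fold product laws have $\chi^2$ divergence at most $e^{1/4}-1$, so the maximal risk is $\gtrsim n^{-1/2}$. Spaces of bounded cardinality satisfy all the assumptions, including Assumption 4 for chains.

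Use the family corresponding to the larger term. ∎

## C Proof of Theorem 3

**Lemma C.1** (One frequency). Let $t_k,\ell_k\in[0,1]$. Consider scalars $x_k=t_k^{\beta_k}u_k$ and $z_k=t_k^{\gamma_k}u_k'$, with $x_0=z_{K+1}=0$. Put
$$
r_k=t_kx_k-\ell_kx_{k-1},\qquad r_k'=t_kz_k-\ell_{k+1}z_{k+1}.
$$
Let $N=\max_k\max(|u_k|,|r_k|/\delta)$, and define $N'$ likewise from $(u',r')$. Then
$$
\Big|\sum_kz_kr_k\Big|\le K^4\,\delta^{\mathsf{diag}}NN' .
$$

*Proof.* By continuity and homogeneity, assume $t_k,\ell_k>0$, $\delta<1$, and $N=N'=1$.

1. *Rescaling.* Define $\pi_1=1$ and $t_k\pi_k=\ell_k\pi_{k-1}$ for $k>1$. Let $\tilde x_k=x_k/\pi_k$ and $\tilde z_k=t_k\pi_kz_k$, with $\tilde x_0=\tilde z_{K+1}=0$. Then
$$
r_k=t_k\pi_k(\tilde x_k-\tilde x_{k-1}),\qquad r'_k=\frac{\tilde z_k-\tilde z_{k+1}}{\pi_k},\qquad\sum_kz_kr_k=\sum_k\tilde z_k(\tilde x_k-\tilde x_{k-1}).
$$
The constraint $N\le1$ consists of upper bounds on $|\tilde x_k|$ and $|\tilde x_k-\tilde x_{k-1}|$.

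2. *Reduction to intervals.* Slice the positive and negative parts of $\tilde x$ at their successive values, and split each level set into maximal intervals. This writes $\tilde x$ as a sum of at most $K^2$ multiples of interval indicators. The entries and increments of each piece are no larger in absolute value than those of $\tilde x$, so each piece has $N\le1$. Do the same for $\tilde z$.

   It remains to treat $\tilde x=\xi1_{[i,j]}$ and $\tilde z=\zeta1_{[i',j']}$ with $\xi,\zeta>0$. The bilinear form then equals $\xi(\tilde z_i-\tilde z_{j+1})$. It vanishes unless exactly one of $i$ and $j+1$ lies in $[i',j']$, in which case its absolute value is $\xi\zeta$. We show that $\xi\zeta\le\delta^{\mathsf{diag}}$ in both cases. Note that
$$
t_ix_i\le\delta,\qquad t_kx_k=\ell_kx_{k-1}\le x_{k-1}\quad(i<k\le j). \tag{3}
$$

3. *Case $i<i'\le j+1\le j'$.* The bound $x_k\le t_k^{\beta_k}$ implies $x_k\le(t_kx_k)^{w_k}$. With (3), induction gives $x_k\le a_k$. Symmetrically, $z_k\le b_k$. Therefore
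$$
\xi\zeta=z_{j+1}|r_{j+1}|\le\delta b_{j+1},\qquad\xi\zeta=x_{i'-1}|r'_{i'-1}|\le\delta a_{i'-1}\le\delta a_j .
$$
Hence $\xi\zeta\le\delta^{1+\max(\bar w_j,\bar v_{j+1})}$, with $1\le j<K$.

4. *Case $i'\le i\le j'\le j$.* Write $\xi\zeta=\delta^{2-G}$. We must show that $G\le\Gamma$, so assume $G>0$. For $k\in[i,j']$, write $x_k=\delta^{1-\sigma_k}$ and $t_k=\delta^{\tau_k}$, and let $\sigma_k^-=\sigma_k-\tau_k$. Since $t_kx_kz_k=\xi\zeta$, we have $z_k=\delta^{1-G+\sigma_k^-}$. Now (3) and $t_{j'}z_{j'}\le\delta$ give
$$
\sigma_i^-\le0,\qquad\sigma_k^-\le\sigma_{k-1}\ \ (i<k\le j'),\qquad\sigma_{j'}\ge G .
$$
The source bounds give
$$
\sigma_k+\beta_k\tau_k\le1,\qquad G-\sigma_k^-+\gamma_k\tau_k\le1. \tag{4}
$$
In particular, $G\le1$.

   Define $\tilde\sigma_k=0$ for $k<i$, $\tilde\sigma_k=\min\{G,\max(\tilde\sigma_{k-1},\sigma_k)\}$ for $k\in[i,j']$, and $\tilde\sigma_k=G$ for $k>j'$. The increments $\tilde\tau_k=\tilde\sigma_k-\tilde\sigma_{k-1}$ are nonnegative and sum to $G$. If $\tilde\tau_k>0$, then $[\tilde\sigma_{k-1},\tilde\sigma_k]\subseteq[\sigma_k^-,\sigma_k]$, so (4) implies the $k$th constraints of (1) for $\tilde\tau$. If $\tilde\tau_k=0$, those constraints follow from $G\le1$. Thus $\tilde\tau$ is feasible and $G\le\Gamma$. ∎

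*Proof of Theorem 3.*

1. *Upper bound.* Changing the signs of basis functions successively along the chain, we may assume that all diagonal entries are nonnegative. Apply Lemma C.1 to the coefficients of $\hat h-h_0$ and $\hat q-q_0$ at each basis index $\iota$. On the event of Lemma A.1, the uniform source conditions and the projected rates of Lemma A.2 give $\sum_\iota N_\iota^2\lesssim1$ and $\sum_\iota(N'_\iota)^2\lesssim1$. By the Cauchy-Schwarz inequality, the conditional bias is $\lesssim\delta^{\mathsf{diag}}$. Conclude as in Theorem 1.

2. *Lower bound.* The term $n^{-1/2}$ was treated in Appendix B. By Lemma B.1, it suffices to exhibit admissible scalar systems, with $M_{kk}=t_k$ and $M_{k-1,k}=\ell_k$, for each term defining $\mathsf{diag}$.

   For an optimizer $\tau$ of (1), take
$$
t_k=\delta^{\tau_k},\qquad\ell_k=1,\qquad x_k=\delta^{1-\tau_1-\dots-\tau_k},\qquad z_k=\delta^{1-\tau_k-\dots-\tau_K}.
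$$
The source bounds are (1). The only nonzero residuals are $r_1=r_K'=\delta$, and the value is $\delta^{2-\Gamma}$.

   For $1\le m<K$, take
$$
(t_k,x_k,z_k)=\begin{cases}(a_{k-1}/a_k,\ a_k,\ 0),&k\le m,\\(b_{k+1}/b_k,\ 0,\ b_k),&k>m.\end{cases}
$$
Let $\ell_k=1$, except that $\ell_{m+1}=\delta/\max(a_m,b_{m+1})$. The source bounds hold as in Lemma B.2, and all residuals are at most $\delta$ in absolute value. The value is $-\delta\min(a_m,b_{m+1})$. ∎

## D Proof of Theorem 4

1. *The family.* Let $a=n^{-w_1/2}$ and $b=n^{-v_2/2}$, so that $\delta=o(ab)$. For $\omega,\omega'\in\{0,0.1,\dots,0.9\}$, set
$$
M_{11}=\operatorname{diag}(1,n^{-1/2}/a),\quad M_{22}=\operatorname{diag}(1,n^{-1/2}/b),\quad M_{12}=\begin{pmatrix}-\omega'b\\1\end{pmatrix}\begin{pmatrix}-\omega a&1\end{pmatrix}.
$$
Let $x_1=(1,\omega a)$, $z_2=(1,\omega'b)$, and $x_2=z_1=0$. Then $r_1=(1,\omega n^{-1/2})$, $r_2'=(1,\omega'n^{-1/2})$, and $r_2=r_1'=0$. Also $M_{11}^{-\beta_1}x_1=(1,\omega)$ and $M_{22}^{-\gamma_2}z_2=(1,\omega')$.

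   Steps 1 and 2 of Lemma B.1 need residuals bounded only by $3$. With $p=1$, they produce a pure chain $P_1$, which we denote by $P_{\omega\omega'}$. It satisfies Assumption 3.

   Let the spaces consist of all functions on $\{-1,1\}^2$ with the bounds of Assumption 1. The sample space has fixed finite size, so the mean in Assumption 2 is $\lesssim\delta n^{-1/2}$. Thus Assumptions 1–3 hold for large $n$. Since $\mathsf{cut}>1$, Theorem 1 gives the first claim.

2. *The bias of a sequential rule.* Given the training half, let $(\mu_1,\mu_2)=\mathbb E\{\hat h_1(B_1)B_1\}$ and $(\nu_1,\nu_2)=\mathbb E\{\hat q_2(C_2)C_2\}$. Take inner products of $T_1(\hat h_1-h_{01})$ with the constant function and with the first coordinate of $C_1$. This gives $\mathbb E\hat h_1=O_p(\delta)$ and $\mu_1=\epsilon+O_p(\delta)$. The same holds for $\mathbb E\hat q_2$ and $\nu_1$.

   In the bias $-\langle z,\mathcal Tx\rangle$ of Lemma A.3, the terms containing $T_1$ and $T_2$ are $O_p(\delta)$, by the projected rates and boundedness. Computing the remaining term from the density of $(B_1,C_2)$, the bias is
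$$
\kappa(\mu_2-\omega a\mu_1)(\nu_2-\omega'b\nu_1)+O_p(\delta). \tag{5}
$$

3. *Each factor is large.* The law $Q_\omega$ of $(Y_1,B_1,C_1)$ does not depend on $\omega'$, and $\chi^2(Q_\omega,Q_0)\le2\kappa^2/n$. Hence the corresponding laws of the training half are within total variation distance $\kappa=1/56$.

   The ten events $\{\mu_1\ge\epsilon/2,\ |\mu_2-\omega a\mu_1|<\epsilon a/40\}$, indexed by $\omega$, are disjoint. One of them has probability at most $0.1$ under $Q_0$, and so at most $0.12$ under its own $Q_\omega$. For this $\omega$, we have $|\mu_2-\omega a\mu_1|\ge\epsilon a/40$ with probability at least $0.88-o(1)$. Choose $\omega'$ in the same way.

4. *Combining the halves.* Under $P_{\omega\omega'}$ and for large $n$, the product in (5) has absolute value at least $\kappa\epsilon^2ab/1600$ with probability at least $3/4$. It does so with one particular sign with probability at least $3/8$. The products from the two training halves are independent and identically distributed, so with probability at least $9/64$ both are this large and have the same sign. All other contributions to $\hat\theta-\theta_0$ are $O_p(\delta)=o_p(ab)$. Since $9/64>1/8$, the second claim follows. ∎

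## E Proofs of corollaries

*Proof of Corollary 1.* In a chain, $\bar w_k=w_1\cdots w_k$ is nonincreasing and $\bar v_k=v_k\cdots v_K$ is nondecreasing. Every cut severs some edge $(m,m+1)$, so $\mathsf{cut}\le\max_m(\bar w_m+\bar v_{m+1})$.

Conversely, the cut $\{0,\dots,m\}$ severs only edges $(j,k)$ with $j\le m<k$. For these, $\bar w_j+\bar v_k\ge\bar w_m+\bar v_{m+1}$. By Lemma A.2, bounding the flow on these edges uses only the stated source conditions. ∎

*Proof of Corollary 2.* The cuts $\{0\}$ and $\{0,\dots,K\}$ have exponents $1+\min_k\bar v_k$ and $1+\min_k\bar w_k$. By connectedness, every other cut severs an arrow, whose exponent is at most $1/2+1/2$. ∎

*Proof of Corollary 3.* Corollary 1 gives $\mathsf{cut}=\max_m(w^m+w^{K-m})=1+w^K$.

Let $\beta$ be the common source exponent, so that $1+1/\beta=1/w$, and let $m=\lfloor K/2\rfloor$. Write $\sigma_k=\tau_1+\dots+\tau_k$ and $\eta=1-\sigma_K$. The constraints (1) read $\beta\tau_k\le1-\sigma_k$ and $\beta\tau_k\le\eta+\sigma_{k-1}$. Iterating them gives
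$$
1-\sigma_m\le\eta w^{-(K-m)},\qquad\eta+\sigma_m\le\eta w^{-m}.
$$
Adding these yields $\eta\ge\eta_*=\{w^{-m}+w^{-(K-m)}-1\}^{-1}$.

Now take $\tau_k=(\eta_*/\beta)\,w^{-\min(k-1,K-k)}$. Summing geometric series gives $\sigma_K=1-\eta_*$, and $\eta_*+\sigma_k=\eta_*w^{-k}$ for $k\le m$. Since $\min(k-1,K-k)\le\min(k-1,m)$, the second family of constraints holds. The first follows by the symmetry $k\mapsto K+1-k$. Hence $2-\Gamma=1+\eta_*$.

The other term defining $\mathsf{diag}$ is $1+w^m\ge1+\eta_*$. Finally, $w^{-K}-\eta_*^{-1}=(w^{-m}-1)(w^{-(K-m)}-1)>0$. ∎

*Proof of Corollary 4.* The rate condition implies $\delta\to0$. Since all exponents are positive, Lemma A.2 gives $\|\psi(\hat h,\hat q)-\psi(h_0,q_0)\|=o_p(1)$. Chebyshev's inequality given the training half, together with the bias bound, yields
$$
\hat\theta=\frac1n\sum_{i=1}^n\psi(h_0,q_0)(O_i)+o_p(n^{-1/2}).
$$
The same mean square bound gives $\hat\sigma^2-\operatorname{var}\{\psi(h_0,q_0)\}=o_p(1)$. The summands are bounded, so the Lindeberg central limit theorem applies. ∎
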